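\documentclass[conference,letterpaper]{IEEEtran}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amssymb,cite,stmaryrd}
\usepackage[cmex10]{amsmath}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\mm}{\llbracket m\rrbracket}
\newcommand{\RR}{\mathfrak{R}}
\newcommand{\EE}{\mathbb{E}}

\begin{document}
\title{A Logarithmic Law for Grouped Pliable Index Coding with Intersection-Closed Side Information}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies PICOD($t$) problems in which the messages form $m$ groups and each receiver knows a union of groups. No symmetry is assumed. Let $\kappa$ be the asymptotic cost per request of broadcast codes when groups are large; it is the value of a linear program. If the side-information sets are closed under intersection and every group has at least $t$ messages, the optimal rate over all codes is shown to lie between $t\,h(\kappa)$ and $t(1+\ln\kappa)+2\sqrt{tm}+m$, where $h$ is the harmonic number. The coefficients $h(\kappa)$ and $1+\ln\kappa$ are within $15\%$ of each other. For the same group sizes, the rate is $t\ln\kappa+O(t+m)$ under a weaker closure condition, which every group complete-$S$ problem with consecutive $S$ satisfies. Finally, for every $t$, the rate is characterized within a factor of $15$ for intersection-closed problems with groups of size at least $t$, and within a factor of $9$ for subset-closed problems with groups of any sizes. Multi-stage MDS codes achieve all the upper bounds.
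\end{abstract}

\section{Introduction}

In index coding~\cite{birkkol,baryossef}, a server uses a noiseless broadcast link to serve receivers that already hold some of its messages, and each receiver asks for one particular message. Pliable index coding~\cite{brahma}, or PICOD($t$), weakens the demands: any $t$ new messages will do. The server therefore chooses what to deliver as well as how to encode it, and a converse has to hold against every such choice.

For general problems, much of the literature concerns code construction. Song and Fragouli~\cite{song} gave codes of length $O(t\log n+\log^2n)$ for $n$ receivers. Krishnan et al.~\cite{krishnan} combined conflict-free colorings with MDS codes to reach length $O((t+\log\Gamma)\log m)$, where there are $m$ messages and the set of messages missing at a receiver meets at most $\Gamma$ other such sets. Guarantees of this kind do not say how close a code is to optimal on a given problem.

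Converse results mostly descend from the maximum acyclic induced subgraph (MAIS) bound~\cite{baryossef}. For $t=1$, Ong et al.~\cite{ong19,ong25} obtained bounds from the pattern of absent receivers. Sowjanya et al.~\cite{sowjanya} obtained a bound from binary trees of nested sets of missing messages. Each of these is known to be tight for particular configurations.

Optimal rates are also known for some highly symmetric classes. In a complete-$S$ problem, every set of messages whose size lies in $S$ is the side information of a receiver. Liu and Tuninetti~\cite{liu} solved the consecutive and complement-consecutive cases. Eghbal, Vellambi, Ong and Sadeghi~\cite{eghbal} replaced each of the $m$ messages by a group of $g$ messages. For $S=\{s\}$, they gave a multi-stage scheme and proved it optimal when $t>(g-1)(m-s)$. For smaller $t$, they proved it optimal among \emph{broadcast codes}, in which every message that is delivered at all is decoded by every receiver lacking it.

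Grouping, stages and broadcast codes all make sense without symmetry. In this work, we ask how the best broadcast code compares with the best code, and whether multi-stage MDS codes remain near-optimal, when symmetry is replaced by a closure condition on the side information. Let $R^*$ be the optimal rate over all codes, linear or not. Call the groups \emph{large} if each has at least $t$ messages. The best broadcast code then has rate $\kappa t+O(m)$, where $\kappa$ is the value of a linear program. We show that the optimal rate is governed by the \emph{logarithm} of this value.
\begin{itemize}
\item If the side-information sets are closed under intersection and the groups are large, then
\[
t\,h(\kappa)\le R^*\le t(1+\ln\kappa)+2\sqrt{tm}+m,
\]
where $h$ is the harmonic number (Theorem~\ref{thm:main}). As $t/m\to\infty$, one linear program thus gives the rate of every such problem within $15\%$. At integer $\kappa$, neither coefficient of $t$ can be improved.
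\item With large groups, $R^*=t\ln\kappa+O(t+m)$ still holds if every receiver knows at least $s$ groups and closure is required only of intersections with at least $s$ groups (Theorem~\ref{thm:sclosed}).
\item Multi-stage MDS codes are optimal within an absolute constant factor for \emph{every} $t$ in two classes: intersection-closed problems with large groups (Theorem~\ref{thm:allt}), and subset-closed problems with arbitrary group sizes (Theorem~\ref{thm:subset}).
\end{itemize}
We know of no earlier characterization of these classes for general $t$, even up to a constant factor. The problem of~\cite{eghbal} has $\kappa=1$. With large groups, this is the only value of $\kappa$ at which broadcast codes are asymptotically optimal (Theorem~\ref{thm:broadcast}). Our bounds do not refine those of~\cite{eghbal} for that particular problem.

Several ingredients have precedents. Layers of MDS codes with different thresholds, and the harmonic sums they produce, appear in priority encoding~\cite{albanese} and multilevel diversity coding~\cite{yeung}. Integrating conditional entropies as a random set of unknowns grows is the idea behind the area theorem~\cite{ashikhmin}, and Poisson clocks are a known tool for submodular functions~\cite{calinescu}. Our two main converse tools are a bound that attaches clocks to whole, overlapping sets of groups (Lemma~\ref{lem:clocks}), and a method for extracting a sparse fractional cover from an arbitrary code (Lemma~\ref{lem:sparse}). The latter builds an approximate version of the nested trees of~\cite{sowjanya}.

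Section~\ref{sec:form} defines the model and the closure conditions, and Section~\ref{sec:tools} collects the basic tools. Section~\ref{sec:results} gives the achievability result, the converse lemmas and the rate characterizations. The longer proofs are in the appendix.

\section{Problem Formulation}\label{sec:form}

Write $\mm=\{1,\ldots,m\}$. For a vector $w$ indexed by $\mm$, let $w(T)=\sum_{i\in T}w(i)$, and let $\|w\|_0$ be the size of its support. Inequalities, minima and ceilings of vectors are taken coordinatewise. A \emph{grouped PICOD($t$) problem} is specified by the following data.
\begin{itemize}
\item The messages are independent and uniform over $\mathbb F^L$, for a finite field $\mathbb F$. They are partitioned into groups $\mathcal G_1,\ldots,\mathcal G_m$, where $\mathcal G_i$ has $g(i)$ messages. The groups are \emph{large} if $g(i)\ge t$ for all $i$.
\item The receivers form a nonempty family $\RR$ of subsets of $\mm$, called \emph{request sets}. Receiver $T$ lacks the groups indexed by $T$ and knows all the others. We assume $g(T)\ge t\ge1$ for all $T\in\RR$.
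\end{itemize}
A code consists of a decoding choice, an encoder and decoders. The decoding choice assigns to each receiver $t$ messages that it lacks, independently of the message values. The encoder maps the messages to a word $Y\in\mathbb F^\ell$. Each receiver must recover its assigned messages, without error, from $Y$ and its side information. The rate is $\ell/L$, and $R^*$ is the infimum of the rates over all $L$ and all codes.

A code is a \emph{broadcast code}~\cite{eghbal} if each message assigned to some receiver can be decoded by all receivers that lack it. Let $R'$ be the infimum of the rates of broadcast codes.

We consider three conditions, each more general than the one before it.
\begin{itemize}
\item The problem is \emph{subset-closed} if removing groups from the side information of a receiver always gives another receiver. That is, $T\in\RR$ and $T\subseteq U\subseteq\mm$ imply $U\in\RR$. Any problem turns into such a problem if receivers may have discarded groups without telling the server.
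\item It is \emph{intersection-closed} if the common side information of any two receivers is the side information of a receiver. That is, $T,U\in\RR$ implies $T\cup U\in\RR$.
\item It is \emph{$s$-closed} if every receiver knows at least $s$ groups, and the previous condition holds for any two receivers that share at least $s$ groups. That is, all request sets have size at most $m-s$, and $T,U\in\RR$ with $|T\cup U|\le m-s$ implies $T\cup U\in\RR$.
\end{itemize}
Intersection-closed means $0$-closed. A group complete-$S$ problem with $S=\{s,s+1,\ldots,s'\}$ is $s$-closed.

For example, let $m=t=2$, $\mathcal G_1=\{X_1,X_2\}$, $\mathcal G_2=\{X_3,X_4\}$ and $\RR=\{\{1\},\{2\},\{1,2\}\}$. This problem is subset-closed. A broadcast code must convey all four messages to receiver $\{1,2\}$, so $R'=4$. However, the three transmissions $X_1$, $X_3$ and $X_2+X_4$ satisfy every receiver.

\section{Required Information-theoretic Notions and Tools}\label{sec:tools}

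Fix a code of rate $R$, and measure entropy in units of one message. For any $T\subseteq\mm$, whether or not it is a request set, let $X_T$ denote the messages in the groups indexed by $T$. Put
\[
\rho(T)=H(Y\mid X_{T^c}).
\]
For $i\in T$, let $d_i(T)$ be the number of messages of $\mathcal G_i$ that are functions of $(Y,X_{T^c})$. Put $c(T)=\sum_{i\in T}d_i(T)$. Our converses use only the following properties and the integrality of $d_i(T)$.

\begin{lemma}\label{lem:props}
For all $T\subseteq U\subseteq\mm$, the following hold.
\begin{itemize}
\item[P1] $d_i(U)\le d_i(T)$ for every $i\in T$.
\item[P2] $\rho(U)-\rho(T)\ge\sum_{i\in U\setminus T}d_i(U)$.
\item[P3] $\rho(\emptyset)=0$ and $c(T)\le\rho(T)\le R$.
\item[P4] $c(T)\ge t$ if $T\in\RR$. In particular, $R\ge t$.
\end{itemize}
\end{lemma}
\begin{IEEEproof}
P1 holds because $X_{T^c}$ includes $X_{U^c}$. For P2, let $D$ consist of the messages in $X_{U\setminus T}$ that are functions of $(Y,X_{U^c})$. Then
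\begin{align*}
\rho(U)-\rho(T)&=I(Y;X_{U\setminus T}\mid X_{U^c})\\
&\ge I(Y;D\mid X_{U^c})=|D|.
\end{align*}
For P3, note that $Y$ is a function of the messages and that $H(Y)\le R$, and apply P2 to $\emptyset\subseteq T$. P4 is the decoding requirement.
\end{IEEEproof}

Summing P2 along a chain of sets gives a MAIS-type bound. In the language of cost sharing, P1 says that the $d_i$ are cross-monotonic, and P2 bounds their summability~\cite{roughgarden}.

All our codes come from the next lemma, which allows the stages of~\cite{eghbal} to be non-uniform. A stage serves only the receivers that are still unsatisfied.

\begin{lemma}\label{lem:stages}
Let $0=z_0\le z_1\le\cdots\le z_J\le g$ be integer vectors with $z_J(T)\ge t$ for all $T\in\RR$. Then $R^*\le\sum_{j=0}^{J-1}r_j$, where
\[
r_j=\max\{z_{j+1}(T)-z_j(T):T\in\RR,\ z_j(T)<t\}
\]
and an empty maximum is zero.
\end{lemma}
\begin{IEEEproof}
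View the messages as elements of the field of size $|\mathbb F|^L$, with $L$ large. Stage $j$ takes the messages numbered $z_j(i)+1,\ldots,z_{j+1}(i)$ in each group $\mathcal G_i$. It multiplies them by a Vandermonde matrix with $r_j$ rows and distinct evaluation points. A receiver lacking at most $r_j$ of these messages recovers them all. Hence receiver $T$ decodes every stage $j$ with $z_j(T)<t$, and so obtains at least $t$ messages.
\end{IEEEproof}

We call these \emph{multi-stage MDS codes}. To describe their rates, define for $A\subseteq\mm$
\begin{equation}\label{eq:kappa}
\kappa_A=\min_w\ \max_{T\in\RR}w(T).
\end{equation}
Here $w\ge0$ is supported in $A$ and satisfies $w(T)\ge1$ for all $T\in\RR$. If there is no such $w$, then $\kappa_A=\infty$. Put $\kappa=\kappa_{\mm}$, so that $1\le\kappa\le m$.

A \emph{packing} is a choice of weights $\mu_T\ge0$ on nonempty sets $T\subseteq\mm$ such that $\sum_{T\ni i}\mu_T\le1$ for every $i$. In an intersection-closed problem, the union of all request sets is a request set. The objective in \eqref{eq:kappa} can then be replaced by $w(\mm)$, and $\kappa$ is the fractional covering number of $\RR$. By linear programming duality, it is also the largest total weight of a packing supported on $\RR$.

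Finally, the harmonic number of a real $x\ge1$ is
\begin{equation}\label{eq:h}
h(x)=\int_0^\infty\frac{1-e^{-x\lambda}}{e^\lambda-1}\,d\lambda=\sum_{k\ge1}\Big(\frac1k-\frac1{k+x}\Big).
\end{equation}
For integer $x$, it equals $1+\frac12+\cdots+\frac1x$. Lemma~\ref{lem:h} in the appendix shows that $1+\ln x\le1.15\,h(x)$.

\section{New Results}\label{sec:results}

The achievability result comes first. It needs no closure condition.

\begin{theorem}\label{thm:ach}
Suppose that the groups are large. For every $A\subseteq\mm$ with $\kappa_A<\infty$, there is a multi-stage MDS code of rate at most
\[
t\ln\kappa_A+\big(\sqrt t+\sqrt{|A|}\big)^2.
\]
\end{theorem}
\begin{IEEEproof}
Let $x\ge0$ be an integer vector, and let $a,b$ be positive integers with $a\le x(T)\le b$ for all $T\in\RR$. Apply Lemma~\ref{lem:stages} with $z_j=\min\{jx,g\}$ and $J=\lceil t/a\rceil$.

If $z_j(T)<t$, then no coordinate in $T$ has been truncated, since the groups are large. Hence $j\,x(T)<t$. This is impossible for $j=J$, so the lemma applies. It also shows that $r_j$ is at most the number of $k\in\{1,\ldots,b\}$ with $jk<t$. Counting the pairs $(j,k)$ by their second entry, the rate is at most
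\begin{equation}\label{eq:harm}
a\Big\lceil\frac ta\Big\rceil+\sum_{k=a+1}^b\Big\lceil\frac tk\Big\rceil\le t+t\ln\frac ba+b.
\end{equation}

Now let $w$ attain $\kappa_A$, and put $\theta=\sqrt{t|A|}/\kappa_A$ and $x=\lceil\theta w\rceil$. Take $a$ and $b$ to be the least and greatest values of $x(T)$ on $\RR$. Then $a\ge\theta$ and $b\le\sqrt{t|A|}+|A|$, so
\[
\ln\frac ba\le\ln\kappa_A+\sqrt{|A|/t}.
\]
Substituting in \eqref{eq:harm} proves the claim.
\end{IEEEproof}

The converses rest on two lemmas. The first applies to every grouped problem. Given a packing $\mu$, give each set $T$ an independent Poisson clock of rate $\mu_T$. Let $W_\lambda$ be the union of the sets whose clocks have rung by time $\lambda$.

\begin{lemma}\label{lem:clocks}
For every grouped PICOD($t$) problem and every packing $\mu$,
\[
R^*\ge t\int_0^\infty\frac{\Pr(W_\lambda\in\RR)}{e^\lambda-1}\,d\lambda.
\]
\end{lemma}
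\begin{IEEEproof}
Fix a code of rate $R$, and put $F(\lambda)=\EE\rho(W_\lambda)$. We will show that
\begin{equation}\label{eq:diff}
\EE c(W_\lambda)\le(e^\lambda-1)F'(\lambda).
\end{equation}
This suffices, because $\EE c(W_\lambda)\ge t\Pr(W_\lambda\in\RR)$ by P4, and $\int_0^\infty F'(\lambda)\,d\lambda\le R$ by P3.

Fix $\lambda>0$ and write $W=W_\lambda$. Put $\nu_i=\sum_{T\ni i}\mu_T\le1$. Indices with $\nu_i=0$ never enter $W$ and are omitted below. Let $V_i$ be the union of the sets that have rung by time $\lambda$ and do \emph{not} contain $i$. It is independent of the clocks of the sets that contain $i$. Define
\[
\alpha_i=\sum_{T\ni i}\mu_T\,\EE d_i(V_i\cup T).
\]

The process $W_\lambda$ is a finite Markov chain that moves from $W$ to $W\cup T$ at rate $\mu_T$. By P2,
\begin{align}
F'(\lambda)&=\sum_T\mu_T\,\EE[\rho(W\cup T)-\rho(W)]\notag\\
&\ge\sum_i\sum_{T\ni i}\mu_T\,\EE\big[\mathbf 1\{i\notin W\}\,d_i(W\cup T)\big]\notag\\
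&=\sum_ie^{-\lambda\nu_i}\alpha_i.\label{eq:gain}
\end{align}
In the last step, the event $i\notin W$ has probability $e^{-\lambda\nu_i}$, is independent of $V_i$, and implies $W=V_i$.

Next, consider the event that $i\in W$ and that $T$ was the first set containing $i$ to ring. It has probability $(1-e^{-\lambda\nu_i})\mu_T/\nu_i$ and is independent of $V_i$. On this event $W\supseteq V_i\cup T$, so $d_i(W)\le d_i(V_i\cup T)$ by P1. Summing over $T$ and $i$ gives
\begin{equation}\label{eq:load}
\EE c(W)\le\sum_i\frac{e^{\lambda\nu_i}-1}{\nu_i}\,e^{-\lambda\nu_i}\alpha_i.
\end{equation}
Since $\nu_i\le1$, convexity gives $e^{\lambda\nu_i}-1\le\nu_i(e^\lambda-1)$. Thus \eqref{eq:gain} and \eqref{eq:load} imply \eqref{eq:diff}.
\end{IEEEproof}

The second lemma controls the term $|A|$ in Theorem~\ref{thm:ach}, which matters when $t$ is small.

\begin{lemma}\label{lem:sparse}
If an intersection-closed problem has a code of rate $R$, then there is a set $A\subseteq\mm$ with
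\[
|A|\le3R\quad\text{and}\quad\kappa_A\le\frac{7R}{t}\,3^{5R/t}.
\]
\end{lemma}
\begin{IEEEproof}
Otherwise, every sparse weight vector is nearly avoided by some request set. One can then repeatedly unite two request sets, the second of which nearly avoids what the first decodes, until $\rho$ exceeds $R$. The appendix gives the details.
\end{IEEEproof}

We can now characterize the optimal rate.

\begin{theorem}\label{thm:main}
Every intersection-closed problem with large groups satisfies
\[
t\,h(\kappa)\le R^*\le t(1+\ln\kappa)+2\sqrt{tm}+m.
\]
Moreover, a multi-stage MDS code is optimal within a factor of $1.15+2\sqrt{m/t}+m/t$.
\end{theorem}
\begin{IEEEproof}
Take a packing on $\RR$ of total weight $\kappa$. By closure, $W_\lambda\in\RR$ as soon as one clock has rung. Hence $\Pr(W_\lambda\in\RR)=1-e^{-\kappa\lambda}$, and Lemma~\ref{lem:clocks} with \eqref{eq:h} gives the lower bound. The upper bound is Theorem~\ref{thm:ach} with $A=\mm$. Lemma~\ref{lem:h} and $h(\kappa)\ge1$ bound the ratio of the two.
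\end{IEEEproof}

\begin{corollary}\label{cor:exact}
In Theorem~\ref{thm:main}, suppose that $\kappa$ is an integer and that some set of $\kappa$ indices meets every request set. Then
\[
\sum_{k=1}^\kappa\frac tk\le R^*\le\sum_{k=1}^\kappa\Big\lceil\frac tk\Big\rceil.
\]
In particular, $R^*=t\,h(\kappa)$ if $t$ is divisible by $1,\ldots,\kappa$.
\end{corollary}
\begin{IEEEproof}
Use the left side of \eqref{eq:harm}, with $x$ the indicator vector of that set, $a=1$ and $b=\kappa$.
\end{IEEEproof}

For instance, index the groups by the edges of a connected graph, and let the request sets be the edge sets that connect two fixed vertices. By Menger's theorem, the corollary applies with $\kappa$ equal to the size of a minimum cut between them.

\begin{remark}
Both coefficients in Theorem~\ref{thm:main} are sharp. Let $\RR$ consist of all sets of size at least $a$. Averaging the constraints in \eqref{eq:kappa} gives $\kappa=m/a$. For $a=1$, Corollary~\ref{cor:exact} shows that $h(\kappa)$ is attained at every integer $\kappa$. For general $a$, start from $T=\mm$ and repeatedly delete an index with $d_i(T)\ge t/|T|$, until $|T|=a$. By P2--P4,
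\[
R^*\ge t\Big(1+\sum_{k=a+1}^m\frac1k\Big).
\]
As $a\to\infty$ with $m/a$ fixed, the coefficient tends to $1+\ln\kappa$. So the upper coefficient cannot be lowered at any rational $\kappa$.
\end{remark}

The logarithmic law extends to $s$-closed problems, with a larger additive constant.

\begin{theorem}\label{thm:sclosed}
For every $s$, every $s$-closed problem with large groups satisfies
\[
t\ln(\kappa/3)\le R^*\le t(1+\ln\kappa)+2\sqrt{tm}+m.
\]
\end{theorem}
\begin{IEEEproof}
Large request sets are cheap to cover with uniform weights, so the small ones carry a packing of weight about $\kappa/2$. Enough of their unions are request sets for Lemma~\ref{lem:clocks} to apply. The full argument is in the appendix.
\end{IEEEproof}

The next two theorems hold for every $t$, with no additive error.

\begin{theorem}\label{thm:allt}
For an intersection-closed problem with large groups, put
\[
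\Psi=\min_{A\subseteq\mm}\Big[t\ln\kappa_A+\big(\sqrt t+\sqrt{|A|}\big)^2\Big].
\]
Then $\Psi/15\le R^*\le\Psi$, and a multi-stage MDS code has rate at most $\Psi$.
\end{theorem}
\begin{IEEEproof}
Theorem~\ref{thm:ach} supplies the code. Conversely, given a code of rate $R$, take $A$ from Lemma~\ref{lem:sparse}. Since $t\le R$ and $t\ln(R/t)\le R-t$, we have $t\ln\kappa_A\le(\ln7+5\ln3)R$. Therefore
\[
\Psi\le\big(\ln7+5\ln3+(1+\sqrt3)^2\big)R<15R,
\]
which is the lower bound.
\end{IEEEproof}

When groups are small, the code of Theorem~\ref{thm:ach} can exhaust them, and the linear program must take their sizes into account. Call $A\subseteq\mm$ \emph{sufficient} if $g(T\cap A)\ge t$ for all $T\in\RR$. For such $A$ and $0\le u\le t$, let $\sigma_A(u)$ be the least value of $x(\mm)$ over real vectors $0\le x\le g$ that are supported in $A$ and satisfy $x(T)\ge u$ for all $T\in\RR$. Define
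\begin{equation}\label{eq:Phi}
\Phi_A=\int_0^t\ln\Big(1+\frac{\sigma_A(u)}{t-u}\Big)\,du.
\end{equation}

\begin{theorem}\label{thm:subset}
For a subset-closed problem with arbitrary group sizes, put
\[
\Lambda=\min_{A\ \mathrm{sufficient}}\max\{|A|,\Phi_A\}.
\]
Then $\Lambda\le R^*\le9\Lambda$. Moreover, $R^*\ge\Phi_{\mm}$, and $R^*/\Phi_{\mm}\to1$ along any sequence of such problems with $\Phi_{\mm}/(t+m)\to\infty$. Multi-stage MDS codes achieve the upper bounds.
\end{theorem}
\begin{IEEEproof}
For the converse, the average numbers of messages decodable at a random set of groups form a feasible vector for $\sigma_A$. For achievability, the optimal vectors for many values of $u$ are grown simultaneously. Both parts are proved in the appendix.
\end{IEEEproof}

We finish by comparing broadcast codes with unrestricted codes.

\begin{theorem}\label{thm:broadcast}
Every problem with large groups satisfies $\kappa t\le R'\le\kappa t+m$. Consequently, with large groups:
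\begin{itemize}
\item[(a)] for fixed $\RR$, $R'/R^*\to1$ as $t\to\infty$ if and only if $\kappa=1$;
\item[(b)] if the problem is $s$-closed and $t\ge m$, then $|R^*/t-\ln(R'/t)|\le4$.
\end{itemize}
\end{theorem}
\begin{IEEEproof}
In a broadcast code of rate $R$, let $x(i)$ count the messages of $\mathcal G_i$ that are assigned to some receiver. Then $t\le x(T)\le c(T)\le R$ for all $T\in\RR$, so $\kappa\le R/t$. Conversely, let $w$ attain $\kappa$. We may assume that its entries are at most $1$. Lemma~\ref{lem:stages} with $J=1$ and $z_1=\lceil tw\rceil$ gives a broadcast code of rate at most $\kappa t+m$.

Part (a) follows from $R^*\ge t$, Theorem~\ref{thm:ach}, and the inequality $1+\ln\kappa<\kappa$ for $\kappa>1$. For (b), note that $\ln(R'/t)-\ln\kappa$ lies in $[0,\ln2]$, while $R^*/t-\ln\kappa$ lies in $[-\ln3,4]$ by Theorem~\ref{thm:sclosed}.
\end{IEEEproof}

\begin{remark}
The logarithmic lower bound fails without a closure condition. If $\RR$ consists of $\mm$ and the singletons, then $\kappa=m$. Yet with large groups, $t$ uncoded messages and $t$ sums across the groups give $R^*\le2t$.

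Intersection closure without large groups, in turn, admits problems as hard as general ones, up to an additive $O(t)$. Take any problem with $n$ receivers and demand $t$, and suppose that $2^d>n$ and $2^d$ divides $4t$. Add a group of $4t/2^d$ new messages for each $v\in\mathbb F_2^d$. Label the receivers by distinct nonzero vectors $u\in\mathbb F_2^d$, and let receiver $u$ lack group $v$ when $u\cdot v=1$. Now add all unions of request sets, and raise the demand to $3t$.

Each original receiver lacks $2t$ new messages, and a union of two or more lacks at least $3t$. Sending the new messages uncoded shows that the optimal rate increases by at most $4t$. Fixing them to zero shows that it does not decrease.
\end{remark}

\appendices
\section*{\Large Appendix}

\section*{Proof of Lemma~\ref{lem:sparse}}

Put $J=\lfloor5R/t\rfloor$ and $K=7\cdot3^JR/t$. Suppose, for a contradiction, that $\kappa_A>K$ whenever $|A|\le3R$. Define
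\[
\varphi(U)=\rho(U)-\tfrac12c(U).
\]
By P3 and P4,
\begin{equation}\label{eq:range}
0\le\varphi(U)\le R-t/2\qquad\text{for all }U\in\RR.
\end{equation}
Call a vector $w\ge0$ \emph{sparse} if $w(\mm)\le1$ and $\|w\|_0\le3R$.

\emph{Claim.} For each $j\in\{0,\ldots,J\}$ and each sparse $w$, there is $U\in\RR$ with
\begin{equation}\label{eq:claim}
w(U)\le\frac{3^j}K\quad\text{and}\quad\varphi(U)\ge\frac{jt}5-\frac{\|w\|_0}2.
\end{equation}

For $j=J$ and $w=0$, the claim gives $\varphi(U)>R-t/5$, contradicting \eqref{eq:range}. It remains to prove the claim, which we do by induction on $j$.

Let $j=0$. If $w(U)>1/K$ for all $U\in\RR$, then $Kw$ shows that $\kappa_A\le K$ for the support $A$ of $w$. This is excluded, so some $U\in\RR$ has $w(U)\le1/K$. The second inequality in \eqref{eq:claim} follows from \eqref{eq:range}.

Assume the claim for some $j<J$, and let $w$ be sparse. There are two cases.

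\emph{Case 1: $\|w\|_0\ge2R$.} Since $(j+1)t/5\le R$, the required lower bound on $\varphi$ is at most zero. The set found for $j=0$ therefore also works for $j+1$.

\emph{Case 2: $\|w\|_0<2R$.} Apply the claim for $j$ to $w$, obtaining $U_1$. Put $c_1=c(U_1)$, so that $t\le c_1\le R$. Let $v(i)=d_i(U_1)/c_1$ for $i\in U_1$, and $v(i)=0$ otherwise. Then $v(\mm)=1$. Also $\|v\|_0\le c_1$, since the $d_i(U_1)$ are integers. Hence $(w+v)/2$ is sparse.

Apply the claim for $j$ to $(w+v)/2$, obtaining $U_2$. Then $w(U_2)$ and $v(U_2)$ are both at most $2\cdot3^j/K$, and
\[
\varphi(U_2)\ge\frac{jt}5-\frac{\|w\|_0+c_1}2.
\]
By closure, $U=U_1\cup U_2$ lies in $\RR$. It satisfies
\[
w(U)\le w(U_1)+w(U_2)\le3^{j+1}/K.
\]
By P1, few messages are decodable at $U$ from the overlap of $U_1$ and $U_2$:
\[
\sum_{i\in U_1\cap U_2}d_i(U)\le c_1v(U_2)\le\frac{2\cdot3^{J-1}R}K<\frac t{10}.
\]
The sets $U\setminus U_1$, $U\setminus U_2$ and $U_1\cap U_2$ partition $U$. Adding P2 for $U_1\subseteq U$ and for $U_2\subseteq U$ therefore gives
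\[
2\rho(U)\ge\rho(U_1)+\rho(U_2)+c(U)-\frac t{10}.
\]
Since $c(U_2)\ge t$, it follows that
\begin{align*}
2\varphi(U)&\ge\varphi(U_1)+\varphi(U_2)+\frac{c_1}2+\frac t2-\frac t{10}\\
&\ge\frac{2(j+1)t}5-\|w\|_0.
\end{align*}
Here the term $c_1/2$ cancels the loss caused by enlarging the support of $w$. This proves \eqref{eq:claim} for $j+1$, and hence the lemma.

\section*{Proof of Theorem~\ref{thm:sclosed}}

The upper bound is Theorem~\ref{thm:ach} with $A=\mm$. The lower bound is trivial if $\kappa\le3$, so assume $\kappa>3$ and put $K=\lfloor\kappa/2\rfloor\ge1$. Call a request set \emph{small} if its size is at most $(m-s)/K$.

Let $w\ge0$ minimize $w(\mm)$ subject to $w(T)\ge1$ for all small $T$. Add $K/(m-s)$ to every entry of $w$. Each request set now has weight at least $1$ and at most $w(\mm)+K$. Hence $\kappa\le w(\mm)+K$, and so $w(\mm)\ge K$. By duality and scaling, there is a packing of total weight exactly $K$ supported on the small request sets.

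Use this packing in Lemma~\ref{lem:clocks}. Its clocks together form a Poisson process of rate $K$. Let $\xi$ be the time of the $(K+1)$th ring. A union of between $1$ and $K$ small sets has size at most $m-s$. By repeated use of $s$-closure, it is a request set. Thus
\[
\Pr(W_\lambda\in\RR)\ge1-e^{-K\lambda}-\Pr(\xi\le\lambda).
\]
The variable $\xi$ has the gamma distribution with shape $K+1$ and rate $K$, so $\EE[1/\xi]=1$. By Jensen's inequality,
\begin{align*}
\int_0^\infty\frac{\Pr(\xi\le\lambda)}{e^\lambda-1}\,d\lambda&=\EE\ln\Big(1+\frac1{e^\xi-1}\Big)\\
&\le\EE\ln(1+1/\xi)\le\ln2.
\end{align*}
Lemma~\ref{lem:clocks} now gives $R^*/t\ge h(K)-\ln2$.

The sequence $h(K)-\ln(K+1)$ is increasing and equals $1-\ln2$ at $K=1$. Since $K+1>\kappa/2$, we conclude that
\[
R^*/t\ge\ln\kappa+1-3\ln2>\ln(\kappa/3).
\]

\section*{Proof of Theorem~\ref{thm:subset}}

For a sufficient set $A$ and $0\le u<t$, put
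\[
f_A(u)=1+\frac{\sigma_A(u)}{t-u}.
\]
The function $\sigma_A$ is the value of a parametric linear program that is feasible on $[0,t]$. It is continuous and nondecreasing there, with $\sigma_A(0)=0$ and $\sigma_A(u)\ge u$. Hence $f_A$ increases continuously from $1$ to $\infty$. Since $f_A(u)\ge t/(t-u)$ and $\sigma_A$ is bounded, we also have $t\le\Phi_A<\infty$.

\vspace{1mm}
\noindent\emph{Converse.} Fix a code of rate $R$. Start with $C=\mm$. As long as some $i\in C$ has $d_i(C)\ge1$, delete one such index from $C$. By P2, each deletion lowers $\rho(C)$ by at least $1$. So the set $A$ of deleted indices has $|A|\le R$. From now on, $C$ denotes the final set $\mm\setminus A$. By P1,
\begin{equation}\label{eq:core}
d_i(U)=0\qquad\text{whenever }i\in C\subseteq U.
\end{equation}
For $T\in\RR$, the set $C\cup T$ is a request set. Thus \eqref{eq:core} gives $t\le c(C\cup T)\le g(T\cap A)$, and $A$ is sufficient.

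For $0<p<1$, let $Z$ contain each element of $A$ independently with probability $p$. Define
\[
w_p(i)=\EE d_i(C\cup Z\cup\{i\})\quad(i\in A),
\]
with $w_p(i)=0$ for $i\in C$, and put $B(p)=p\,w_p(\mm)$. Note that $0\le w_p\le g$.

The derivative of $\EE\rho(C\cup Z)$ with respect to $p$ is
\[
\sum_{i\in A}\EE\big[\rho(C\cup Z\cup\{i\})-\rho(C\cup(Z\setminus\{i\}))\big].
\]
By P2, this is at least $w_p(\mm)$. Integrating and using P3,
\begin{equation}\label{eq:area}
R\ge\int_0^1B(p)\,\frac{dp}p.
\end{equation}

Fix $T\in\RR$. The set $C\cup Z\cup T$ is always a request set. By P4, \eqref{eq:core} and P1,
\[
t\le\sum_{i\in A}\mathbf 1\{i\in Z\cup T\}\,d_i(C\cup Z\cup\{i\}).
\]
The two factors in each summand are independent, since the second does not depend on whether $i\in Z$. Taking expectations gives
\[
t\le B(p)+(1-p)\,w_p(T).
\]

Now let $0\le u<t$, and suppose that $B(p)\le t-u$. Then $(1-p)w_p$ is feasible for $\sigma_A(u)$, so
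\[
\sigma_A(u)\le\frac{1-p}p\,B(p)\le\frac{1-p}p\,(t-u).
\]
This says that $p\le1/f_A(u)$. Therefore $B(p)>t-u$ for every $p>1/f_A(u)$. Since $B(p)\ge\int_0^t\mathbf 1\{B(p)>t-u\}\,du$, inequality \eqref{eq:area} yields
\[
R\ge\int_0^t\int_{1/f_A(u)}^1\frac{dp}p\,du=\Phi_A.
\]
Together with $|A|\le R$, this proves $R^*\ge\Lambda$. It also proves $R^*\ge\Phi_{\mm}$, because $\sigma_A\ge\sigma_{\mm}$.

\vspace{1mm}
\noindent\emph{Achievability.} Fix a sufficient set $A$ and an integer $M\ge1$. Write $\Phi=\Phi_A$ and $q=1+1/M$. We construct a multi-stage MDS code of rate at most
\begin{equation}\label{eq:upper}
q\Big(\Phi+t\ln\frac{(M+1)\Phi}t\Big)+3t+(M+1)|A|.
\end{equation}

For each integer $k\ge1$, let $u_k$ solve $f_A(u_k)=q^k$, and let $x_k$ attain $\sigma_A(u_k)$. For $k\le0$, set $u_k=0$ and $x_k=0$. Put $\delta_k=t-u_k$. By the definition of $f_A$,
\begin{equation}\label{eq:mass}
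x_k(\mm)\le q^k\delta_k.
\end{equation}
The value $\ln f_A(u)$ is at least $\ln q$ times the number of $k\ge1$ with $u_k\le u$. Integrating over $u$ and using $\ln q\ge1/(M+1)$ gives
\begin{equation}\label{eq:delta}
\sum_{k\ge1}\delta_k\le(M+1)\Phi.
\end{equation}

For each integer $j$, define
\[
v_j=\sum_{k>j}q^{j-k}x_k,\qquad y_j=v_j+\sum_{k\le j}x_k.
\]
The series converges by \eqref{eq:mass} and \eqref{eq:delta}. Since $v_{j+1}=qv_j-x_{j+1}$, we have $y_{j+1}=y_j+v_j/M$. Round these vectors by setting
\[
z_j(i)=\min\{g(i),\lceil y_j(i)\rceil+M\}\quad(i\in A),
\]
with $z_j(i)=0$ outside $A$. The $z_j$ are nondecreasing integer vectors with $x_j\le z_j\le g$. They satisfy
\begin{equation}\label{eq:step}
z_{j+1}-z_j\le(z_j-x_j)/M.
\end{equation}
Indeed, the left side vanishes at $i$ if $i\notin A$ or $z_j(i)=g(i)$. At any other $i$, it is at most $v_j(i)/M+1$, while $z_j(i)\ge x_j(i)+v_j(i)+M$.

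For $T\in\RR$, we have $x_j(T)\ge t-\delta_j$. So \eqref{eq:step} shows that
\begin{equation}\label{eq:cost}
z_j(T)<t\ \Longrightarrow\ z_{j+1}(T)-z_j(T)\le\delta_j/M.
\end{equation}
By \eqref{eq:delta}, some $J\ge1$ has $\delta_J<1$. For every $T\in\RR$, the integer $z_J(T)$ exceeds $t-1$, and so is at least $t$.

Put $N=\lceil(M+1)\ln((M+1)\Phi/t)\rceil$. By \eqref{eq:mass} and \eqref{eq:delta},
\[
y_{-N}(\mm)\le q^{-N}(M+1)\Phi\le t.
\]
Apply Lemma~\ref{lem:stages} to the sequence $0,z_{-N},z_{-N+1},\ldots,z_J$, relabeled. Its cost has three parts.
\begin{itemize}
\item The first stage costs at most $z_{-N}(\mm)\le t+(M+1)|A|$.
\item By \eqref{eq:cost}, the stages starting at $z_{-N},\ldots,z_0$ cost at most $(N+1)t/M\le qt\ln((M+1)\Phi/t)+2t$ in total.
\item By \eqref{eq:cost} and \eqref{eq:delta}, the remaining stages cost at most $q\Phi$ in total.
\end{itemize}
Their sum is \eqref{eq:upper}.

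Take $M=1$. Since $t\ln(\Phi/t)\le\Phi-t$ and $t\le\Phi$, the expression \eqref{eq:upper} is at most
\[
4\Phi+(1+2\ln2)t+2|A|\le9\max\{|A|,\Phi\}.
\]
Hence $R^*\le9\Lambda$.

Finally, take $A=\mm$, and suppose that $\Phi/(t+m)\to\infty$. For each fixed $M$, \eqref{eq:upper} gives $\limsup R^*/\Phi\le1+1/M$. As $M$ is arbitrary and $R^*\ge\Phi$, we obtain $R^*/\Phi\to1$.

\section*{A Technical Result}

The following elementary estimate is used in Theorem~\ref{thm:main}. Here $\gamma=0.5772\ldots$ is Euler's constant.

\begin{lemma}\label{lem:h}
For $x\ge1$, we have $h(x)\ge\gamma+\ln(x+\frac12)$ and $1+\ln x\le1.15\,h(x)$.
\end{lemma}
\begin{IEEEproof}
By convexity, $1/(k+x)$ is at most the integral of $1/y$ over the unit interval centered at $k+x$. So the sum of the first $n$ terms of the series in \eqref{eq:h} is at least
\[
\sum_{k=1}^n\frac1k-\ln\frac{n+x+1/2}{x+1/2}.
\]
Letting $n\to\infty$ gives the first inequality. Differentiation shows that $1.15\,(\gamma+\ln(x+\frac12))-1-\ln x$ is smallest at $x=10/3$, where it exceeds $0.005$. This gives the second.
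\end{IEEEproof}

\end{document}
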